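# Overlap Determines the Local Convergence Time of the EM Algorithm for Gaussian Mixtures with a Common Covariance

Claude

*Autonomous unpublished manuscript*

**The expectation-maximization (EM) algorithm for gaussian mixtures is fast near the true solution when the components barely overlap. This article asks how much a large overlap can slow it down. Let $r$ be the large-sample local convergence rate for $K$ gaussians in dimension $d$, and let $\gamma$ be the smallest eigenvalue of the normalized $K\times K$ matrix of their average overlaps. When the true components share a covariance matrix, we prove that $(\gamma/(\omega\min\{K,2^d\}))^C\le 1-r\le\gamma$. Here $\omega$ is the ratio of the largest to the smallest mixing proportion and $C$ is a universal constant. No separation is assumed, and EM may fit a separate covariance to each component. For fixed $K$ and fixed proportions, the best exponent is exactly 5. Thus, for these mixtures, fitting all the parameters by EM is locally only polynomially slower than fitting the proportions alone. For unequal covariances, we prove that no exponent independent of $K$ is valid, even with equal proportions and nearly equal covariances.**

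## 1 Introduction

The EM algorithm (Dempster, Laird, & Rubin, 1977) converges linearly in general. On some gaussian mixtures it needs a few iterations, and on others it hardly moves. The usual explanation is the overlap of the components (Redner & Walker, 1984; Xu & Jordan, 1996). Ma, Xu, and Jordan (2000) asked which features of a mixture slow EM down, and they reported experiments in which an average overlap measure $e(\Theta^*)$ governs the rate. Under three regularity conditions, they proved that the rate is $o(e^{0.5-\varepsilon}(\Theta^*))$ as the overlap tends to zero. Ma and Xu (2005) and Ma and Fu (2005) developed this limit further. Naim and Gildea (2012) studied the additional effect of unbalanced proportions.

Later guarantees also concern special or well-separated mixtures. Balanced mixtures of two gaussians with known covariance are well understood (Xu, Hsu, & Maleki, 2016; Balakrishnan, Wainwright, & Yu, 2017; Daskalakis, Tzamos, & Zampetakis, 2017). For $K$ balanced spherical components, EM converges locally when the separation is a large multiple of $\sqrt{\log K}$ (Kwon & Caramanis, 2020; Segol & Nadler, 2021). Bing, Kong, and Li (2025) treated an unknown common covariance under a similar condition. When components are close, the known bounds on statistical conditioning are worst-case bounds, with exponents that grow with the number of components or the size of a cluster (Wu & Yang, 2020; Doss, Wu, Yang, & Zhou, 2023; Nguyen, Le, Rinaldo, & Ho, 2026a, 2026b).

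These results do not say how long EM takes on a given mixture with substantial overlap, or whether overlap is the only thing that matters. There is reason for doubt. The pairwise overlaps form a $K\times K$ matrix, whereas the Jacobian of EM has about $Kd^2/2$ rows. Moving the means and covariances might produce cancellations that the small matrix does not detect.

In this article, we show that the answer depends on whether the true covariances are equal. If they are, the smallest eigenvalue $\gamma$ of the overlap matrix determines the convergence time $1/(1-r)$ up to a universal polynomial in $1/\gamma$, $\omega$, and $\min\{K,2^d\}$. This holds for every arrangement of the means. It yields a closed-form criterion for polynomial local convergence, and a finite-sample guarantee that is matched, up to a polynomial, by a lower bound for all estimators. If the covariances may differ, the undetected cancellations do occur, and $1-r$ can be smaller than any prescribed power of $\gamma$. All our results are local and assume that the number of components is correctly specified.

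Section 2 presents the EM algorithm and the overlap matrix. Section 3 states the theorems. Section 4 gives the lemmas, and section 5 proves the theorems. Section 6 concludes.

## 2 The EM Algorithm and the Overlap Matrix

Let the true parameter $\Theta^*$ define the density

$$p(x)=\sum_{j=1}^K\alpha_jP_j(x),\qquad P_j(x)=P(x|m_j,\Sigma_j),\qquad x\in\mathbb R^d. \tag{2.1}$$

Here $K\ge2$, the $\alpha_j$ are positive with sum one, and the $P_j$ are distinct gaussian densities. We write $E$ and $E_j$ for expectation under $p$ and $P_j$, and $h_j=\alpha_jP_j/p$ for the posterior probabilities. The letter $Z$ denotes a standard gaussian vector and $\phi$ its density. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

The average overlaps of Ma et al. (2000) are $e_{ij}=E[h_ih_j]$ for $i\ne j$ and $e_{ii}=\sum_{j\ne i}e_{ij}$. Their measure $e(\Theta^*)$ is the largest of these. We keep all of them and define the *overlap matrix* $\Omega$ by

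$$\Omega_{ij}=\frac{E[h_ih_j]}{\sqrt{\alpha_i\alpha_j}},\qquad \gamma=\lambda_{\min}(\Omega). \tag{2.2}$$

Its off-diagonal entries are $e_{ij}/\sqrt{\alpha_i\alpha_j}$, and its diagonal entries are $1-e_{ii}/\alpha_i$. It is a normalized Fisher information for the proportions when the components are known (cf. Hill, 1963). The vector $(\sqrt{\alpha_j})$ is an eigenvector with eigenvalue one. Distinct gaussian densities are linearly independent and the trace is less than $K$, so $0<\gamma<1$.

It is convenient to write EM in moment coordinates. Let $H(z)$ be the vector of orthonormal Hermite polynomials of degree at most two, and let $z_j=\Sigma_j^{-1/2}(x-m_j)$. A running parameter $\tilde\Theta$, with positive proportions that need not sum to one, has coordinates

$$\eta_j=\frac{\tilde\alpha_j}{\sqrt{\alpha_j}}\int H(z_j)P(x|\tilde m_j,\tilde\Sigma_j)\,dx,\qquad j=1,\dots,K. \tag{2.3}$$

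Let $\eta^*$ correspond to $\Theta^*$. Given independent samples $x^{(1)},\dots,x^{(N)}$ from $p$, the usual EM update of proportions, means, and covariances is

$$\eta^{(k+1)}=M_N(\eta^{(k)}),\qquad M_N(\eta)=\frac1N\sum_{t=1}^N\Phi(x^{(t)},\eta),\qquad \Phi_j(x,\eta)=\frac{\tilde h_j(x)H(z_j)}{\sqrt{\alpha_j}}, \tag{2.4}$$

where $\tilde h_j$ is the posterior under $\tilde\Theta$. The population map $E\Phi(\cdot,\eta)$ fixes $\eta^*$. Let $J$ be its Jacobian there. The *asymptotic convergence rate* $r$ is the spectral radius of $J$.

For a tuple $q=(q_1,\dots,q_K)$ of polynomials in $x$ of degree at most two, put

$$\|q\|^2=\sum_j\alpha_jE_jq_j^2,\qquad \psi=\sum_jh_jq_j.$$

The next statement is the missing information formula of Dempster et al. (1977).

**Proposition 1.** *The matrix $J$ is symmetric and positive semidefinite, and*

$$1-r=\min_{q\ne0}\frac{E\psi^2}{\|q\|^2}\ \le\ \min_{\substack{q\ne0\\ \text{all } q_j\text{ constant}}}\frac{E\psi^2}{\|q\|^2}=\gamma. \tag{2.5}$$

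**Proof.** Identify a tangent vector $v$ at $\eta^*$ with $q_j=\alpha_j^{-1/2}v_j\cdot H(z_j)$, so that $|v|=\|q\|$. By equation 2.3, the derivative of $\tilde\alpha_jP(x|\tilde m_j,\tilde\Sigma_j)$ along $v$ is $\alpha_jq_jP_j$. The derivative of $\tilde h_j$ is therefore $h_j(q_j-\psi)$. For a second vector $v'$,

$$v'\cdot Jv=E\sum_jh_j(q_j-\psi)q_j'=v'\cdot v-E[\psi\psi'].$$

This form is symmetric, and it is nonnegative by Jensen's inequality. If $q_j=a_j/\sqrt{\alpha_j}$, then $\|q\|=|a|$ and $E\psi^2=a^T\Omega a$. ∎

The matrix $J$ annihilates $q=(1,\dots,1)$, so the constraint on the proportions does not affect $r$. Fixing or tying the covariances restricts $q$ to a subspace that contains the constants. The lower bounds on $1-r$ below therefore also hold for those variants of EM. The rate of EM for the proportions alone is $1-\gamma$.

We also record a simple bound. Suppose that functions $T_1,\dots,T_K$ satisfy $E_iT_j=\delta_{ij}$. For constant $q_j$ we have $\alpha_jq_j=E[T_j\psi]$, and the Cauchy-Schwarz inequality gives

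$$\gamma^{-1}\le\sum_j\alpha_j^{-1}ET_j^2. \tag{2.6}$$

## 3 The Main Theorems

Write $\omega=\alpha_{\max}/\alpha_{\min}$ and $n=\min\{K,2^d\}$. Our positive results use one assumption on the true mixture:

*Condition 1:* $\Sigma_1=\cdots=\Sigma_K$.

The algorithm need not know that condition 1 holds. Under it, $\Delta_{ij}=|\Sigma_1^{-1/2}(m_i-m_j)|$ denotes the Mahalanobis distance between two means.

**Theorem 1.** *Every mixture satisfying condition 1 obeys*

$$\left(\frac{\gamma}{\omega n}\right)^{C}\le1-r\le\gamma \tag{3.1}$$

*and*

$$1-r\ge\omega^{-1}K^{-CK}\gamma^5. \tag{3.2}$$

*For every $K\ge2$ and any fixed proportions, there are such mixtures with $\gamma\to0$ and $1-r=O(\gamma^5)$.*

The lower bound in equation 3.1 is the main result. In high dimension it loses only a polynomial in $K$, and in fixed dimension it does not involve $K$. The theorem concerns the distance of $r$ from one, so it complements the result of Ma et al. (2000), which concerns the approach of $r$ to zero.

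The entries of $\Omega$ are integrals. At the cost of another polynomial, they can be replaced by the Bhattacharyya coefficients $\int\sqrt{P_iP_j}=e^{-\Delta_{ij}^2/8}$.

**Corollary 1.** *Assume condition 1, and let $\beta$ be the smallest eigenvalue of the matrix $(e^{-\Delta_{ij}^2/8})$. Then*

$$\left(\frac{\beta}{\omega K}\right)^C\le1-r\le K^C\beta^{c}. \tag{3.3}$$

*Moreover, if all $\Delta_{ij}\ge\Delta>0$ for $i\ne j$, and $s=\max\{1,\Delta^{-2}\log 2K\}$, then $1-r\ge(\omega Ks)^{-Cs}$.*

Thus, when $\omega$ is polynomial in $K$, the convergence time is polynomial in $K$ if and only if $1/\beta$ is. In particular, it is polynomial at separation $a\sqrt{\log K}$ for every fixed $a>0$. The earlier guarantees cited above need a large $a$, although they give much larger basins of attraction. At separation $o(\sqrt{\log K})$, some mixtures cannot be learned from polynomially many samples (Regev & Vijayaraghavan, 2017).

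The next theorem passes from the Jacobian to the iteration on a finite sample.

**Theorem 2.** *Assume condition 1, and put $\Lambda=d/(\alpha_{\min}\gamma)$.*

*(i) Let $0<\delta<1$ and $N\ge\Lambda^C/\delta$. With probability at least $1-\delta$, EM has a fixed point $\hat\eta$ with $|\hat\eta-\eta^*|\le\Lambda^C(N\delta)^{-1/2}$, and every start with $|\eta^{(0)}-\eta^*|\le\Lambda^{-C}$ satisfies*

$$|\eta^{(k)}-\hat\eta|\le(1-\Lambda^{-C})^k|\eta^{(0)}-\hat\eta|.$$

*(ii) Let $0<\varepsilon\le\sqrt{\alpha_{\min}}/6$. There is a mixture that differs from $\Theta^*$ only in its proportions and has the following property. Any estimator of $\eta$ that has error at most $\varepsilon$ with probability at least $2/3$ under both mixtures needs $N\ge1/(41\gamma\varepsilon^2)$.*

Suppose that $d$ and $1/\alpha_{\min}$ are polynomially bounded. Suppose also that some estimator, given the true means and covariance, finds the proportions to accuracy $\sqrt{\alpha_{\min}}/6$ in the sense of (ii) from polynomially many samples. Then EM, started within an inverse polynomial distance, estimates all the parameters with polynomially many samples and iterations.

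Finally, condition 1 cannot be removed.

**Theorem 3.** *For every integer $\ell\ge1$, there are $K\le(12\ell^2)^{2\ell}$ and a family of mixtures in $\mathbb R^{K-1}$, indexed by $\delta\to0$, with the following properties. The proportions are equal. The means are $0$ and $\delta^2$ times the coordinate vectors. The covariances are $I+O(\delta^2)$. Furthermore,*

$$\gamma\to0,\qquad \gamma^{-1}=O(\delta^{-4}),\qquad 1-r=O(\delta^{4\ell})=O(\gamma^\ell).$$

*The same holds for the variant of EM that is given the true covariances.*

With these means and identity covariances, equations 2.6 and 3.2 would bound $1-r$ below by a multiple of $\delta^{20}$. A vanishing change of the covariances replaces 20 by an arbitrarily large exponent.

The idea behind theorem 1 is as follows. The matrix $\Omega$ supplies a statistic whose expectation $f(m)$, as a function of the mean $m$, equals one at $m_j$ and zero at the other means. The cube $f^3$ then vanishes to third order at the other means, so it is insensitive to first-order changes in all their parameters. This is the device of Hermite interpolation, and an algebraic counterpart is the bound of Chandler (1997) for powers of an ideal of points. However, estimating $f^3$ appears to require three samples from the same component, or equivalently a narrower gaussian. The main work is to return to the original width at polynomial cost in every dimension.

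## 4 Lemmas

In lemmas 1 through 3, we assume condition 1. Since $r$ and $\gamma$ are affine invariant, we take $\Sigma_j=I$.

We may also take $d\le K-1$, so that $d\le n$. To see this, write $x=(x',x'')$, where $x'$ ranges over the affine span of the means. The $h_j$ depend only on $x'$, and $x''$ is an independent standard gaussian. Expanding the $q_j$ in Hermite polynomials of $x''$ splits both $E\psi^2$ and $\|q\|^2$ into sums of the corresponding forms in $x'$. Discarding $x''$ therefore preserves $r$ and $\gamma$ and does not increase $n$.

For a smooth function $f$, put

$$[f]_x=|f(x)|+|\nabla f(x)|+\tfrac12\|\nabla^2f(x)\|_F.$$

The product and quotient rules give

$$[f_1f_2]_x\le[f_1]_x[f_2]_x,\qquad [1/f]_x\le[f]_x^2/|f(x)|^3. \tag{4.1}$$

If $f=T*\phi$, the derivatives of $f$ at $x$ are Hermite coefficients of $T(x+\cdot)$. Bessel's inequality gives

$$f(x)^2+|\nabla f(x)|^2+\tfrac12\|\nabla^2f(x)\|_F^2\le ET(x+Z)^2, \tag{4.2}$$

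with equality when $T$ is a quadratic polynomial. In particular, $[f]_x^2\le4ET(x+Z)^2$.

**Definition 1.** A *jet functional* is a sum $D=\sum_jD_j$, where

$$D_j(f)=a_jf(m_j)+b_j\cdot\nabla f(m_j)+\langle S_j,\nabla^2f(m_j)\rangle$$

with real coefficients and symmetric $S_j$. We write $|D_j|=\max\{|a_j|,|b_j|,2\|S_j\|_F\}$, which is the norm dual to $[\,\cdot\,]_{m_j}$. We say that $D$ has order zero if all $b_j$ and $S_j$ vanish.

A tuple $q$ defines a jet functional through $\alpha_jq_j(m_j+z)=a_j+b_j\cdot z+\langle S_j,zz^T-I\rangle$. For bounded $T$, this functional satisfies

$$D(T*\phi)=\int T\psi p,\qquad \|q\|^2\le3\alpha_{\min}^{-1}\sum_j|D_j|^2. \tag{4.3}$$

Applying a jet functional in each of two variables, we define the entire function

$$Q_D(s)=D_xD_y\,e^{-s|x-y|^2}.$$

For $s>0$, this is the squared norm of $D$ on the reproducing kernel Hilbert space $\mathcal H_s$ with kernel $e^{-s|x-y|^2}$. With $\hat D(\xi)=D(e^{i\xi\cdot x})$, we also have

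$$Q_D(s)=(4\pi s)^{-d/2}\int|\hat D(\xi)|^2e^{-|\xi|^2/4s}\,d\xi. \tag{4.4}$$

Finally, put $\kappa=\max_j\sum_ie^{-\Delta_{ij}^2/64}$.

**Lemma 1.** *Every jet functional satisfies $|D_j|^2\le Cd\,\gamma^{-5}Q_D(2)$ for all $j$. Moreover, $\kappa\le n^C\gamma^{-2}$.*

**Proof.** Translate so that $m_j=0$, and let

$$T=\sum_i(\Omega^{-1})_{ji}\sqrt{\alpha_j/\alpha_i}\;h_i,\qquad f=T*\phi.$$

Then $f(m_i)=E[Th_i]/\alpha_i=\delta_{ij}$. Also $E_jT^2\le ET^2/\alpha_j=(\Omega^{-1})_{jj}\le1/\gamma$.

The random variables $e^{x\cdot Z-|x|^2}$, indexed by $x$, have inner products $e^{-|x-y|^2/2}$. Hence

$$f(x)e^{-|x|^2/2}=E\big[T(Z)e^{x\cdot Z-|x|^2}\big]$$

belongs to $\mathcal H_{1/2}$ with norm at most $\gamma^{-1/2}$. Every quadratic polynomial $Y$ is the convolution of a quadratic polynomial with $\phi$. The equality case of equation 4.2 thus shows that $Ye^{-|x|^2/2}$ has norm at most $\sqrt2\,[Y]_0$ in $\mathcal H_{1/2}$.

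A product of functions in $\mathcal H_s$ and $\mathcal H_{s'}$ lies in $\mathcal H_{s+s'}$, and its norm is at most the product of the norms (Aronszajn, 1950). Therefore $F=f^3Ye^{-2|x|^2}$ has norm at most $\sqrt2\,\gamma^{-3/2}[Y]_0$ in $\mathcal H_2$. For $i\ne j$, the function $F$ and its first two derivatives vanish at $m_i$.

Choose $v$ with $[v]_0=1$ and $D_j(v)=|D_j|$. Let $Y$ be the quadratic Taylor polynomial of $vf^{-3}e^{2|x|^2}$ at zero. Then $D(F)=|D_j|$. By equation 4.2,

$$[f^{-3}]_0\le1+3|\nabla f(0)|+6|\nabla f(0)|^2+\tfrac32\|\nabla^2f(0)\|_F\le13/\gamma.$$

Thus $[Y]_0\le39\sqrt d/\gamma$, and the first claim follows from $|D(F)|\le Q_D(2)^{1/2}\|F\|_{\mathcal H_2}$.

For the second claim, the Cauchy-Schwarz inequality gives

$$\gamma\le\Omega_{ii}=E_ih_i\le(E_jh_i^2)^{1/2}e^{\Delta_{ij}^2/2}.$$

Since $\sum_ih_i^2\le1$, we get $\sum_ie^{-\Delta_{ij}^2}\le\gamma^{-2}$ for each $j$. A unit cube therefore contains at most $e^d\gamma^{-2}$ means. Summing over a grid of cubes gives $\kappa\le C^d\gamma^{-2}$. We also have $\kappa\le K$, and the claim follows. ∎

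The next lemma transfers a small value of $Q_D$ from a wide kernel to a narrow one. Its rank argument is related to the low-rank tensor projections of Liu and Li (2022). It uses the standard fact that a partial trace does not increase the trace norm.

**Lemma 2.** *Let $0<s_0<s$, $L>0$, and $0<\tau\le1$. Suppose that $|Q_D(\zeta)|\le L|1+\zeta|^4$ for $\operatorname{Re}\zeta\ge0$ and that $Q_D(s_0)\le L\tau$. Then*

$$Q_D(s)\le n^3L(1+s)^4\tau^{s_0/(3s)}.$$

**Proof.** We first show that

$$Q_D(t)\le n^3Q_D(s_0)\qquad\text{for }s_0/2\le t\le s_0. \tag{4.5}$$

Equation 4.4 gives this with the factor $2^{d/2}$, which suffices when $n=2^d$.

Suppose that $n=K$. Let $k_t(x)$ be unit vectors in a Hilbert space, smooth in $x$, with $\langle k_t(x),k_t(y)\rangle=e^{-t|x-y|^2/2}$. The self-adjoint operator $X_t=D(k_tk_t^T)$ has squared Hilbert-Schmidt norm $Q_D(t)$. Its range is spanned by the vectors $k_t(m_j)$, $\partial_ak_t(m_j)$, and $\langle S_j,\nabla^2k_t(m_j)\rangle$, so its rank is at most $K(d+2)$.

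We may realize $k_{s_0}$ as $k_t\otimes k_{s_0-t}$. The partial trace over the second factor then sends $X_{s_0}$ to $X_t$. With $\|\cdot\|_1$ denoting the trace norm,

$$Q_D(t)\le\|X_t\|_1^2\le\|X_{s_0}\|_1^2\le K(d+2)Q_D(s_0)\le K^3Q_D(s_0).$$

This proves equation 4.5.

Now put $a=s_0/2$ and $F(\zeta)=Q_D(\zeta)/(n^3L(1+\zeta)^4)$. Then $|F|\le1$ on the closed right half-plane, and $|F|\le\tau$ on $[a,2a]$. Define

$$G(\zeta)=\frac1a\int_a^{2a}\log\left|\frac{\zeta+b}{\zeta-b}\right|db.$$

On the closed half-plane, $G$ is bounded and continuous, and it is harmonic off $[a,2a]$. It vanishes on the imaginary axis and is at most $1+\log8<4$ on $[a,2a]$.

Hence $\log|F|+\frac14G\log(1/\tau)$ is subharmonic and bounded above on the slit half-plane, and it is nonpositive at every finite boundary point. By the extended maximum principle, which allows the exceptional point at infinity (Ransford, 1995), it is nonpositive throughout. Finally, $G(s)\ge a^{-1}\int_a^{2a}(2b/s)\,db=3a/s$. So $|F(s)|\le\tau^{3s_0/(8s)}\le\tau^{s_0/(3s)}$. ∎

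The third lemma connects EM to the kernel forms. It splits one gaussian observation into two independent noisier ones, a standard device (see Leiner, Duan, Wasserman, & Ramdas, 2025). One copy is used to localize and the other to test.

**Lemma 3.** *Put $\Gamma=\omega n\kappa$. Suppose that $q\ne0$ and $E\psi^2\le\varepsilon^2\|q\|^2$, where $0<\varepsilon\le1$. Then there is a jet functional $D'$ with $\max_j|D'_j|=1$ and*

$$Q_{D'}(s)\le\Gamma^C(1+s)^4\varepsilon^{c/s}\qquad\text{for all }s\ge1/8. \tag{4.6}$$

*If all $q_j$ are constant, then $D'$ has order zero.*

**Proof.** Let $D$ be the jet functional of $q$. Since $\Gamma\ge2$ and $\Gamma\ge d$, constants and powers of $d$ can be absorbed into $\Gamma^C$.

*Step 1: Cells around the means.* Put $\rho^2=4\log_2n$ and

$$V_j=\{x:(x-m_j)\cdot(m_i-m_j)\le\rho\Delta_{ij}\text{ for all }i\},\qquad \nu_j=1_{V_j}*\phi,\qquad \chi_j=\nu_j*\phi.$$

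Thus $\chi_j(x)=\Pr(x+\sqrt2Z\in V_j)$. We have $\chi_j(m_j)\ge1/2$. When $n=K$, this follows from a union bound over the half-spaces. When $n=2^d$, it follows from Markov's inequality, because $V_j$ contains the ball of radius $\rho$ about $m_j$.

The half-space with index $i$ gives $\chi_j(m_i)\le e^{-(\Delta_{ij}-\rho)_+^2/4}$. Using $(\Delta-\rho)_+^2\ge\Delta^2/2-\rho^2$, and then equation 4.2 with $\nu_j^2\le\nu_j$, we obtain

$$\chi_j(m_i)\le n^2e^{-\Delta_{ij}^2/8},\qquad [\chi_j]_{m_i}\le2\chi_j(m_i)^{1/2}\le2ne^{-\Delta_{ij}^2/16}. \tag{4.7}$$

If $V_i$ meets $V_j$, adding their defining inequalities gives $\Delta_{ij}\le2\rho$. A point therefore lies in at most $\kappa e^{\rho^2/16}\le n\kappa$ cells. Consequently,

$$\sum_j\nu_j\le n\kappa,\qquad \int\nu_jp=\sum_i\alpha_i\chi_j(m_i)\le n^2\kappa\,\alpha_{\max}. \tag{4.8}$$

*Step 2: Choice of a cell.* Define

$$A_j=\sum_ie^{-\Delta_{ij}^2/64}|D_i|,\qquad B_j=\int\nu_j|\psi|p.$$

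A symmetric nonnegative matrix has norm at most its largest row sum, so $\sum_jA_j^2\le\kappa^2\sum_j|D_j|^2$. The Cauchy-Schwarz inequality and equations 4.8 and 4.3 give

$$\sum_jB_j^2\le n^3\kappa^2\alpha_{\max}E\psi^2\le3\omega n^3\kappa^2\varepsilon^2\sum_j|D_j|^2.$$

Hence some $j$ has $D_j\ne0$ and $A_j^2+B_j^2/\varepsilon^2\le\Gamma^6|D_j|^2$. Fix this $j$, rescale so that $|D_j|=1$, and translate so that $m_j=0$. Then $A_j\le\Gamma^3$ and $B_j\le\Gamma^3\varepsilon$.

*Step 3: A small value at a wide kernel.* Let $Z',Z''$ be independent copies of $Z$. For a measurable function $u$ with $|u|\le1$, put

$$T(x)=E\left[1_{V_j}(x+Z')\,u\!\left(\frac{x-Z'+\sqrt{98}\,Z''}{10}\right)\right].$$

Then $|T|\le\nu_j$. Because $Z+Z'$ and $Z-Z'$ are independent,

$$(T*\phi)(x)=\chi_j(x)\,Eu(x/10+Z)=\chi_j(x)\,E[u(Z)\lambda(x,Z)],\qquad \lambda(x,z)=e^{x\cdot z/10-|x|^2/200}.$$

Define $U(z)=D_x(\chi_j(x)\lambda(x,z))$. Equation 4.3 gives $|E[u(Z)U(Z)]|\le B_j$. Taking $u$ to be the sign of $U$, we obtain $E|U(Z)|\le\Gamma^3\varepsilon$.

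Next, $[\lambda(\cdot,z)]_m\le C(d+|z|^2+|m|^2)\lambda(m,z)$, and the $L^6$ norm of $\lambda(m,Z)$ is $e^{|m|^2/40}$. By Hölder's inequality and equation 4.7,

$$(E|U(Z)|^3)^{1/3}\le Cdn\sum_i|D_i|(1+|m_i|^2)e^{-|m_i|^2/16+|m_i|^2/40}\le CdnA_j.$$

Therefore $EU^2\le(E|U|)^{1/2}(E|U|^3)^{1/2}\le\Gamma^C\varepsilon^{1/2}$.

Set $w=\chi_je^{|x|^2/200}$ and $D'(f)=D(wf)$. This is a jet functional, and it has order zero if $D$ does. Since $E[\lambda(x,Z)\lambda(y,Z)]=e^{x\cdot y/100}$, we have

$$Q_{D'}(1/200)=EU(Z)^2\le\Gamma^C\varepsilon^{1/2}. \tag{4.9}$$

*Step 4: Size of $D'$.* Equations 4.1 and 4.7 give

$$[w]_{m_i}\le Cdn(1+|m_i|^2)e^{-|m_i|^2/16+|m_i|^2/200},$$

so $\sum_i(1+|m_i|)^4|D_i'|\le CdnA_j\le\Gamma^C$. In the other direction, $D_j(v)=D_j'(v/w)$ and $w(0)\ge1/2$, so

$$|D_j'|\ge1/[1/w]_0\ge w(0)^3/[w]_0^2\ge\Gamma^{-C}.$$

For $\operatorname{Re}\zeta\ge0$, every partial derivative of $e^{-\zeta|x-y|^2}$ of order at most four has modulus at most $C|1+\zeta|^4(1+|x|)^4(1+|y|)^4$. The absolute values of the coefficients of $D_i'$ sum to at most $3d|D_i'|$. Thus $|Q_{D'}(\zeta)|\le\Gamma^C|1+\zeta|^4$.

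Apply lemma 2 with $s_0=1/200$ and $\tau=\varepsilon^{1/2}$, using equation 4.9. Dividing $D'$ by $\max_i|D_i'|\ge\Gamma^{-C}$ gives equation 4.6. ∎

The remaining two lemmas serve theorems 2 and 3. They do not use the reduction of dimension.

**Lemma 4.** *Assume condition 1. There are a number $B$ with $1\le B\le(d/\alpha_{\min})^C$ and a function $W$ with $EW^2\le B^2$ such that the following holds. For $|\eta-\eta^*|\le1/B$, the Frobenius norms of $\Phi(x,\eta)$ and its first two derivatives in $\eta$ are at most $W(x)$.*

See the appendix for the proof.

**Lemma 5.** *For every integer $k\ge2$, there are $2\le K\le(3k^2)^k$, polynomials $\pi_j(y_0)$, monomials $L_j\in\{1,y_1,\dots,y_{K-1}\}$, and quadratic forms $R_j$ in $y=(y_1,\dots,y_{K-1})$, all real, such that the Taylor series of*

$$G(y_0,y)=1-\sum_{j=1}^{K-1}\pi_j(y_0)L_j(y)\,e^{R_j(y)+y_0y_j} \tag{4.10}$$

*has no terms of total degree less than $k$.*

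**Proof.** We compute modulo terms of total degree at least $k$. A *term of level $l$* is an expression $\pi(y_0)Le^R$ in which $y_0^l$ divides the polynomial $\pi$, $R$ is a quadratic form not involving $y_0$, and $L$ is $1$ or a variable $y_b$ with $b\ge1$.

Given such a term, introduce a new variable $y_j$ and write

$$\pi Le^R\equiv\pi Le^{R+y_0y_j}-\pi e^R\sum_{1\le i<k}\frac{y_0^i}{i!}\,y_j^iL. \tag{4.11}$$

The first expression on the right has the form required in equation 4.10.

In the remainder, each monomial $y_j^iL$ is the product of some $L'\in\{1,y_j,L\}$, a power of $y_j^2$, and, when $L=y_b$, at most one factor $y_jy_b$. For a quadratic form $v$, the identity $v=\log(1+(e^v-1))$ shows that every power of $v$ is congruent to a polynomial in $e^v$ of degree less than $k$. Apply this to $v=y_j^2$ and $v=y_jy_b$, and collect equal expressions. The remainder becomes a sum of at most $3k^2$ terms of level $l+1$.

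Start with the constant $1$, which has level zero. Apply equation 4.11 recursively, with a new variable each time. Terms of level $k$ are congruent to zero. The process therefore ends after fewer than $(3k^2)^k$ applications, and it expresses $1$ as the sum in equation 4.10. ∎

## 5 Proofs of the Theorems

**Proof of Theorem 1.** The upper bound is in proposition 1. For the lower bound in equation 3.1, let $q$ attain the first minimum in equation 2.5. Take any $\varepsilon\in(0,1]$ with $\varepsilon^2\ge1-r$. Lemma 3 supplies $D'$, and lemma 1 gives

$$1=\max_j|D_j'|^2\le Cd\,\gamma^{-5}Q_{D'}(2)\le\gamma^{-5}\Gamma^C\varepsilon^c.$$

By the second part of lemma 1, $\Gamma\le(\omega n/\gamma)^C$. Hence $\varepsilon\ge(\gamma/\omega n)^C$, which proves equation 3.1.

For equation 3.2, we use Turán's lemma (see Nazarov, 1994). It states that a sum $F(t)=\sum_{a=1}^kc_ae^{i\xi_at}$ with real frequencies satisfies

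$$\sup_{|t|\le R}|F(t)|\le(CR)^{k-1}\sup_{|t|\le1}|F(t)|\qquad\text{for }R\ge1.$$

Let $D$ be the jet functional of any $q$. Equation 4.3 with $T=e^{i\xi\cdot x}$ gives $|\hat D(\xi)|^2\le e^{|\xi|^2}E\psi^2$. On a line through the origin, $\hat D$ is a sum of $K$ exponentials with quadratic coefficients. Replacing derivatives by difference quotients, we see that it is a locally uniform limit of exponential sums with at most $3K$ real frequencies. Therefore

$$|\hat D(\xi)|^2\le\big(C(1+|\xi|)\big)^{6K}E\psi^2.$$

By equation 4.4 and $d<K$, we get $Q_D(2)=E|\hat D(2Z)|^2\le K^{CK}E\psi^2$. Since $1/\alpha_{\min}\le\omega K$, equation 4.3 and lemma 1 give

$$\|q\|^2\le C\omega K^2d\,\gamma^{-5}Q_D(2)\le\omega K^{CK}\gamma^{-5}E\psi^2.$$

This is equation 3.2.

For sharpness, we use a colliding pair, whose information is known to be of order $\delta^{10}$ (cf. Nguyen et al., 2026b). Take $d=1$, unit variances, $m_1=0$, $m_2=\delta$, and $m_j=j$ for $j\ge3$. Let $D(f)$ be $\delta^5$ times the divided difference $f[0,0,0,\delta,\delta,\delta]$. This is a jet functional with $a_1=-6$, so its tuple has $\|q\|^2\ge36$. Moreover,

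$$|\psi p(x)|=|D(\phi(x-\cdot))|\le\delta^5\sup_{0\le m\le\delta}|\phi^{(5)}(x-m)|.$$

As $p\ge\alpha_1\phi$, we obtain $1-r=O(\delta^{10})$.

Choose polynomials $T_j$ such that $T_j*\phi$ are the Lagrange polynomials of the means. Their coefficients are $O(1/\delta)$, so equation 2.6 gives $\gamma^{-1}=O(\delta^{-2})$. Finally, $q=(1/\alpha_1,-1/\alpha_2,0,\dots,0)$ has $\psi\to0$ boundedly, so $\gamma\to0$. ∎

**Proof of Corollary 1.** Apply lemma 3 to the constant tuple that attains $\gamma$, with $\varepsilon^2=\gamma$. Since $\Gamma\le\omega K^2$, we obtain real numbers $a_j$ with $\max_j|a_j|=1$ and

$$\sum_{i,j}a_ia_je^{-s\Delta_{ij}^2}\le(\omega K)^C(1+s)^4\gamma^{c/s}\qquad\text{for }s\ge1/8. \tag{5.1}$$

At $s=1/8$, the left side is at least $\beta$. At $s=\max\{1,\Delta^{-2}\log2K\}$, the off-diagonal entries in each row sum to at most $1/2$, so the left side is at least $1/2$. Solving for $\gamma$ and applying theorem 1 gives both lower bounds.

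For the upper bound, let $D$ have order zero, with coefficients given by a unit eigenvector for $\beta$. Then $Q_D(1/8)=\beta$, and $|Q_D(\zeta)|\le K$ for $\operatorname{Re}\zeta\ge0$. Lemma 2 gives $Q_D(2)\le K^C\beta^{1/48}$. Some $|D_j|^2$ is at least $1/K$, so lemma 1 gives $\gamma^5\le K^C\beta^{1/48}$. It remains to use $1-r\le\gamma$. ∎

**Proof of Theorem 2.** (i) Put $g=1-r$. Theorem 1 and $\omega n\le\alpha_{\min}^{-2}$ give $g\ge\Lambda^{-C}$. Take $B$ and $W$ from lemma 4, and set

$$\sigma=B\sqrt{3/(N\delta)},\qquad \rho=g/(8B).$$

By Chebyshev's inequality, with probability at least $1-\delta$ we have

$$|M_N(\eta^*)-\eta^*|\le\sigma,\qquad \|M_N'(\eta^*)-J\|\le\sigma,\qquad \frac1N\sum_tW(x^{(t)})\le B+\sigma.$$

The assumption on $N$, with $C$ large enough, ensures $\sigma\le g\rho/2$. By proposition 1, $\|J\|=1-g$. On the ball of radius $\rho$ about $\eta^*$, it follows that

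$$\|M_N'(\eta)\|\le1-g+\sigma+2B\rho\le1-g/2.$$

The ball is mapped into itself, since $(1-g/2)\rho+\sigma\le\rho$. The contraction principle gives a fixed point within $2\sigma/g$ of $\eta^*$ and the asserted convergence.

(ii) Let $a$ be a unit eigenvector of $\Omega$ for $\gamma$. It is orthogonal to $(\sqrt{\alpha_j})$. So $\alpha_j'=\alpha_j+3\varepsilon\sqrt{\alpha_j}\,a_j$ are positive proportions with sum one. The resulting mixture is at distance $3\varepsilon$ from $\eta^*$, and its chi-square divergence from $p$ is $9\varepsilon^2\gamma$.

An estimator as in the statement distinguishes the two laws of the sample, so their total variation distance is at least $1/3$. The Kullback-Leibler divergence is at most the chi-square divergence, so Pinsker's inequality gives $1/9\le9N\varepsilon^2\gamma/2$. ∎

**Proof of Theorem 3.** Apply lemma 5 with $k=2\ell$, and put $d=K-1$. Give all components proportion $1/K$, and let $P_K=\phi$. For $j<K$, let $m_j$ be $\delta^2$ times the $j$th coordinate vector, and define $\Sigma_j$ by

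$$t^T\Sigma_jt=|t|^2+2\delta^2R_j(t).$$

These matrices are positive definite for small $\delta$. Consider

$$u=P_K-\sum_{j<K}\pi_j(\delta)L_j(-\delta\nabla)P_j.$$

Each $L_j(-\delta\nabla)$ is the identity or a first-order derivative. Hence $u=\psi p$ for a tuple $q$ of affine functions with $q_K=K$. In particular, $\|q\|^2\ge K$. The gaussian moment generating function gives

$$e^{-t\cdot t/2}\int e^{t\cdot x}u(x)\,dx=G(\delta,\delta t).$$

The left side is the generating function of the Hermite coefficients of $u/\phi$, which lies in $L^2(\phi)$ for small $\delta$. By $p\ge\phi/K$ and Parseval's identity,

$$E\psi^2\le K\int\frac{u^2}{\phi}=K\pi^{-d}\int_{\mathbb C^d}|G(\delta,\delta t)|^2e^{-|t|^2}\,dt.$$

Lemma 5 implies $|G(w)|\le C_\ell|w|^{2\ell}e^{C_\ell|w|^2}$ for complex $w$, with $C_\ell$ independent of $\delta$. The integral is therefore $O(\delta^{4\ell})$, and so is $1-r$. Since $q$ is affine, this bound also holds when the covariances are fixed at their true values.

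The functions $T_j=x_j/\delta^2$ for $j<K$ and $T_K=1-\sum_{j<K}T_j$ satisfy $E_iT_j=\delta_{ij}$. Equation 2.6 gives $\gamma^{-1}=O(\delta^{-4})$. Finally, every $h_j$ tends to $1/K$, so $\Omega$ tends to a matrix of rank one and $\gamma\to0$. ∎

## 6 Conclusions

For gaussian mixtures with a common covariance and proportions of comparable size, overlap is the only cause of slow local convergence of EM, up to polynomial factors. The relevant quantity is the smallest eigenvalue of the overlap matrix. Once the covariances may differ, this eigenvalue no longer controls the rate through any universal power.

The universal exponent produced by our proof is large, and we have not tried to reduce it. We do not know whether the factor $\omega n$ in equation 3.1 can be replaced by a constant. For unequal covariances, theorem 3 shows that a valid exponent must be at least of order $\log K/\log\log K$ for infinitely many $K$. Its true order remains open.

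## Appendix

**Proof of Lemma 4.** By affine invariance, take $\Sigma_j=I$, so that $z_j=x-m_j$. Put $b=d/\alpha_{\min}$, and note that $b\ge K\ge2$.

By equation 2.3, the quantities $\tilde\alpha_j/\alpha_j$, $\tilde m_j-m_j$, and $\tilde\Sigma_j$ are rational functions of $\eta_j/\sqrt{\alpha_j}$, whose denominators are powers of $\tilde\alpha_j/\alpha_j$. On a ball of radius $b^{-C}$ about $\eta^*$, we therefore have

$$\tfrac12\le\tilde\alpha_j/\alpha_j\le2,\qquad |\tilde m_j-m_j|\le1,\qquad \|\tilde\Sigma_j-I\|\le1/(4d).$$

Let $l_j=\log(\tilde\alpha_jP(x|\tilde m_j,\tilde\Sigma_j))$. On this ball, the entries of $H(z_j)$ and the first two partial derivatives of $l_j$ in $\eta$ are bounded by $b^C(1+|z_j|^2)$.

Put $y=\min_i|z_i|^2$. The determinants of the $\tilde\Sigma_j$ lie between two universal positive constants. Comparing component $j$ with a component that attains $y$ gives

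$$\tilde h_j\le\min\{1,\;C\alpha_{\min}^{-1}e^{2y-|z_j|^2/5}\}.$$

Use the first bound when $|z_j|^2\le20y$ and the second otherwise. This yields

$$\tilde h_j(1+|z_j|^2)^3\le C\alpha_{\min}^{-1}(1+y)^3. \tag{A.1}$$

Now $\partial\tilde h_j=\tilde h_j(\partial l_j-\sum_i\tilde h_i\partial l_i)$. Each entry of $\sqrt{\alpha_j}\,\Phi_j$, and of its first two derivatives, is thus a signed sum of at most $CK^2$ products of at most three factors. Each factor is some $\tilde h_i$ multiplied by at most three entries of $H(z_i)$, $\partial l_i$, or $\partial^2l_i$. The vector $\eta$ has at most $3Kd^2$ coordinates. By equation A.1, all the required norms are at most $W=b^C(1+y)^9$.

Under any component, $x=m_i+Z$ and $y\le|Z|^2$. Hence $EW^2\le b^C$, and a sufficiently large power of $b$ serves as $B$. ∎
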